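# Bisimilarity Enforcing Supervisors Computed from the Specification Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of bisimilarity control can be done without a model of the plant. Plants and specifications are finite nondeterministic automata, and all events are observable. A supervisor is called neutral if it leaves the specification unchanged up to bisimilarity. From any specification with $n$ states we compute a single supervisor, with fewer than $e\cdot n!$ states, that enforces the specification on exactly those plants on which some neutral supervisor enforces it. This class contains every plant that admits a deterministic supervisor, and no supervisor serves a strictly larger class. In the worst case $2^{\Omega(n\log n)}$ states are necessary, even if the plant is known. Membership in the class is EXPTIME-complete, but is decidable in time almost linear in the plant for each fixed specification. We also prove that the specification, completed on uncontrollable events, serves every plant that admits a supervisor if and only if this completion is neutral. Finally, if some nonempty string leads the specification to its initial state and nowhere else, then either one supervisor serves all such plants or they need supervisors of unbounded size.

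## 1. INTRODUCTION

Bisimulation (Milner, 1989) preserves the branching behavior of a system, so it is a natural control objective for nondeterministic discrete event systems. Given a plant $G$ and a specification $R$, one seeks a supervisor $S$ that never disables uncontrollable events and makes $G\|S$ bisimilar to $R$.

Zhou, Kumar and Jiang (2006) proved this problem decidable by a small model theorem. Takai (2019) gave an existence condition and a synthesis procedure, which Wang et al. (2026) extended to control with required events. These methods work with sets of pairs of plant and specification states, so their bounds are exponential in the plant. Zhou and Kumar (2011) avoided this cost by admitting only deterministic supervisors, for which it suffices to determinize the specification. Sun, Lin and Chen (2012) admitted only deterministic specifications. They showed that a supervisor exists exactly when the specification is synchronously simulation-based controllable, and that its uncontrollable augment automaton $R_{uc}$ is then a supervisor. For the nondeterministic part of their example they used a separate method (Sun and Lin, 2012).

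The supervisor $R_{uc}$ does not depend on the plant. The plant determines whether control is possible, but not which supervisor to use. Common supervisors for a given family of plants have been studied in robust language control (Lin, 1993), whereas here one supervisor serves all plants that can be served at all. We ask what remains of this property for nondeterministic specifications. To our knowledge the question has not been considered.

The contributions are as follows. First, a supervisor chosen without knowledge of the plant should at least work when the plant already behaves as specified. We call such a supervisor *neutral*. We construct, for every specification, a finite neutral supervisor that serves every plant served by any neutral supervisor (Theorem 1). This strictly enlarges the class of plants treated by Zhou and Kumar (2011), with a test that is almost linear in the plant and exponential in the specification. Second, the size $2^{O(n\log n)}$ of this supervisor is optimal up to the constant in the exponent, and the test is EXPTIME-complete (Theorems 2–4). Third, we determine exactly when $R_{uc}$ serves every plant that admits a supervisor: the condition is that $R\|R_{uc}$ is bisimilar to $R$ (Theorem 5). For these specifications the unrestricted control problem is polynomial. Fourth, for specifications with a string that surely returns to the initial state, there is no case between one supervisor for all such plants and supervisors of unbounded size (Theorem 6).

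Section 2 fixes notation and states the problems. Section 3 constructs the supervisor, and Section 4 gives the algorithm and the lower bounds. Section 5 studies when one supervisor suffices for all plants, and Section 6 concludes.

## 2. Preliminary and Problem Formulation

### 2.1 Preliminary Results

An automaton $G=(X,\Sigma,x_0,\alpha,X_m)$ has a finite state set $X$, a finite event set $\Sigma$, an initial state $x_0$, a transition function $\alpha:X\times\Sigma\to2^X$ and marked states $X_m$. We extend $\alpha$ to sets of states and to strings. The elements of $\alpha(x,\sigma)$ are the *$\sigma$-successors* of $x$, and $x$ *enables* $\sigma$ if it has one. A state is identified with the automaton started at that state.

Composed automata always have the same event set. In the parallel composition, $x\|y$ is marked iff both $x$ and $y$ are marked. Its $\sigma$-successors are all $x'\|y'$ such that $x'$ and $y'$ are $\sigma$-successors of $x$ and $y$.

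**Definition 1.** A relation $\phi$ between states is a *simulation* if, whenever $(x,q)\in\phi$:

1. $q$ is marked if $x$ is marked;
2. for each $\sigma$, every $\sigma$-successor of $x$ is related to some $\sigma$-successor of $q$.

It is a *bisimulation* if $\phi^{-1}$ is also a simulation. We write $x\prec q$ (respectively $x\cong q$) if some simulation (respectively bisimulation) contains $(x,q)$.

Composition preserves $\prec$ and $\cong$. Up to $\cong$ it is commutative and associative, and its unit is the automaton $\mathbf 1$ with one marked state and a self-loop for every event.

We also use bisimilarity to a finite depth. Write $x\cong_0q$ if both or neither are marked. Write $x\cong_{d+1}q$ if $x\cong_0q$ and, for each $\sigma$, their $\sigma$-successors meet the same $\cong_d$-classes. Each $\cong_d$ is preserved by composition and has a finite number $c_d$ of classes. For finite automata, $\cong$ is the intersection of all the $\cong_d$.

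**Proposition 1.** *If $P\|A\|B\cong P$, then $P\|A\cong P$.*

*Proof.* Let $A^N$ be the composition of $N$ copies of $A$. Put $N_0=1$ and $N_{d+1}=c_dN_d$. We claim that $A^N\cong_dA^{N+1}$ for every $A$ and all $N\ge N_d$. This is clear for $d=0$.

Let $N\ge N_{d+1}$. A $\sigma$-successor of $A^N$ is a composition of $N$ $\sigma$-successors of $A$, at least $N_d$ of which lie in one $\cong_d$-class. By induction, repeating one of these gives a $\cong_d$-equivalent successor of $A^{N+1}$. Conversely, a successor of $A^{N+1}$ has at least $N_d+1$ factors in one class, and one of them can be dropped. This proves the claim.

For $N=N_d$ we now obtain
$$P\cong P\|A^N\|B^N\cong_dP\|A^{N+1}\|B^N\cong P\|A .$$
Since $d$ is arbitrary, $P\cong P\|A$. ∎

The counting step is the classical reason why power semigroups of finite commutative aperiodic semigroups are aperiodic (cf. Perrot, 1978).

Let $\Sigma_{uc}\subseteq\Sigma$ be the set of uncontrollable events. The next two notions follow Sun, Lin and Chen (2012).

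**Definition 2.** A *supervisor* is an automaton in which every state enables every event of $\Sigma_{uc}$. The *uncontrollable augment automaton* $G_{uc}$ is obtained from $G$ by adding an unmarked state $D$ with a self-loop for each event of $\Sigma_{uc}$, and a $\sigma$-transition from $x$ to $D$ whenever $x$ does not enable $\sigma\in\Sigma_{uc}$.

States of supervisors and compositions of supervisors are again supervisors.

### 2.2 A Motivating Example

We adapt the robot of Sun, Lin and Chen (2012). After an uncontrollable request it goes to a workspace, examines an object, and pushes the object out. The specification $R_1$ requires a choice between a full sensing mode and an energy saving mode:
$$q_0\xrightarrow{request}q_1,\quad q_1\xrightarrow{go}q_2,\quad q_1\xrightarrow{go}q_3,\quad q_2\xrightarrow{color,\ scent}q_4,\quad q_3\xrightarrow{color}q_4,\quad q_4\xrightarrow{push}q_0 .$$
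All states are marked, and all events except *request* are controllable. Let $R_2$ be $R_1$ without the *color* transition at $q_2$, so that each mode has its own sensor.

On a robot that always offers both sensors, neither specification can be enforced by a deterministic supervisor. The two specifications nevertheless behave very differently. We will see that one supervisor with six states enforces $R_1$ on every plant on which $R_1$ can be enforced, whereas for $R_2$ no bound on the number of supervisor states suffices.

### 2.3 Problem Formulation

From now on $G=(X,\Sigma,x_0,\alpha,X_m)$ is a plant, $R=(Q,\Sigma,q_0,\delta,Q_m)$ is a specification and $S=(Y,\Sigma,y_0,\beta,Y_m)$ is a supervisor. All three may be nondeterministic. After passing to the bisimulation quotient, we assume that distinct states of $R$ are not bisimilar. We put $n=|Q|$.

**Definition 3.** A supervisor $S$ *serves* $G$ if $G\|S\cong R$, and $G$ is *feasible* if some supervisor serves it. A supervisor is *neutral* if it serves the plant $R$, and *universal* if it serves every feasible plant. A plant is *neutrally controllable* if some neutral supervisor serves it.

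All these notions are relative to $R$ and $\Sigma_{uc}$. Since $\mathbf 1$ serves the plant $R$, every universal supervisor is neutral.

**Problem 1:** Does a single supervisor serve all neutrally controllable plants?

**Problem 2:** How large must it be, and how hard is it to recognize these plants?

**Problem 3:** For which specifications is $R_{uc}$ universal?

**Problem 4:** What happens when there is no universal supervisor?

## 3. Plant-Independent Supervisory Control for Bisimilarity

This section solves Problem 1. We first show that neutrality is determined by the plant, and that it amounts to tolerating a second, independent copy of the supervisor.

**Proposition 2.** *If $S$ and $T$ serve $G$, then $R\|S\cong R\|T$. Consequently, the following are equivalent for a feasible plant $G$:*

1. *$G$ is neutrally controllable;*
2. *every supervisor that serves $G$ is neutral;*
3. *for some supervisor $S$, both $S$ and $S\|S$ serve $G$.*

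*Proof.* Both $R\|S$ and $R\|T$ are bisimilar to $G\|S\|T$. This gives the equivalence of (1) and (2). If $S$ serves $G$, then $G\|S\|S\cong R\|S$, so (1) and (3) are equivalent. ∎

A deterministic supervisor satisfies $S\|S\cong S$. Hence every plant served by a deterministic supervisor is neutrally controllable.

There are infinitely many plants and neutral supervisors. To obtain a finite construction, we record only what a supervisor does to the states of $R$.

**Definition 4.** A map $f:A\to A$ with $A\subseteq Q$ is an *effect* if some supervisor $y$ satisfies $q\|y\cong f(q)$ for all $q\in A$. We then say that $y$ *realizes* $f$. The set of all effects, including the empty map, is $W$. An effect $f$ *absorbs* an effect $k$ if they have the same domain and $kf=f$.

**Proposition 3.** *Effects with the same domain commute and are closed under composition of maps. Every effect satisfies $f^{n+1}=f^n$, and $|W|<e\cdot n!$.*

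*Proof.* If $y$ and $y'$ realize $f$ and $g$ on $A$, then $y\|y'$ realizes both $fg$ and $gf$. These maps are equal because distinct states of $R$ are not bisimilar.

For $p,q\in Q$, write $p\le q$ if $p\cong q\|y$ for some $y$. This relation is reflexive and transitive, and it is antisymmetric by Proposition 1. Every effect satisfies $f(q)\le q$, so $f^{n+1}=f^n$.

List $A$ in a linear order extending $\le$. The $i$-th element has at most $i$ possible images, so there are at most $|A|!$ effects on $A$. Finally, $\sum_{j=0}^n\binom njj!<e\cdot n!$. ∎

The next definition describes how effects evolve. It applies to arbitrary maps from a subset of $Q$ to itself.

**Definition 5.** An event $\sigma$ is *required* at $f:A\to A$ if $\sigma\in\Sigma_{uc}$ or some $f(q)$ enables $\sigma$. We write $f\rightsquigarrow_\sigma g$ if $g$ has domain $\delta(A,\sigma)$ and
$$g(\delta(q,\sigma))\subseteq\delta(f(q),\sigma)\quad\text{for all }q\in A .$$
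A *$\sigma$-cover* of $f$ is a nonempty set $C$ of maps $g$ with $f\rightsquigarrow_\sigma g$ such that
$$\bigcup_{g\in C}g(\delta(q,\sigma))=\delta(f(q),\sigma)\quad\text{for all }q\in A .$$

We will use three facts.

- **(E1)** If $y$ realizes $f$, then $y$ enables every event required at $f$, and $y$ is marked if some $f(q)$ is marked.
- **(E2)** If $y$ realizes $f:A\to A$ and enables $\sigma$, then every $\sigma$-successor of $y$ realizes an effect on $\delta(A,\sigma)$, and these effects form a $\sigma$-cover of $f$.
- **(E3)** Let $f$ and $f'$ have the same domain. If $f\rightsquigarrow_\sigma g$ and $f'\rightsquigarrow_\sigma g'$, then $ff'\rightsquigarrow_\sigma gg'$. If $C$ and $C'$ are $\sigma$-covers of $f$ and $f'$, then $CC'=\{gg'\mid g\in C,\ g'\in C'\}$ is a $\sigma$-cover of $ff'$.

Fact (E1) is immediate. Fact (E2) holds because the states $q'\|y'$, with $q'\in\delta(q,\sigma)$ and $y'$ a $\sigma$-successor of $y$, are up to $\cong$ exactly the elements of $\delta(f(q),\sigma)\subseteq\delta(A,\sigma)$. For (E3), apply the condition for $f'$ at $q$ and then the condition for $f$ at $f'(q)$.

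**Definition 6.** The *canonical supervisor* $R^\star$ has state set $W$. Its initial state is the identity map of $\{q_0\}$, and a state $f$ is marked iff some $f(q)$ is marked. An effect $h$ is a $\sigma$-successor of $f$ iff $\sigma$ is required at $f$, $f\rightsquigarrow_\sigma h$, and

> $(*)$ for every effect $k$ absorbed by $f$, every $\sigma$-cover $C\subseteq W$ of $k$ contains an effect absorbed by $h$.

**Proposition 4.** *$R^\star$ is a supervisor, and its state $f$ realizes the effect $f$. In particular, $R^\star$ is neutral.*

*Proof.* Let $y$ realize $f$, and let $\sigma$ be required at $f$. By (E1) and (E2), $f$ has a $\sigma$-cover $C_0\subseteq W$. Let $(k_1,C_1),\dots,(k_r,C_r)$ be all the pairs that occur in $(*)$, and put $N=n|W|$. By (E3),
$$C^*=C_0C_1^N\cdots C_r^N$$
is a $\sigma$-cover of $fk_1^N\cdots k_r^N=f$.

For each $i$, every $h\in C^*$ contains some $g\in C_i$ at least $n$ times as a factor. By Proposition 3, $h$ absorbs this $g$. Thus every member of $C^*$ satisfies $(*)$, and the $\sigma$-successors of $f$ in $R^\star$ form a $\sigma$-cover of $f$. In particular, $f$ enables all uncontrollable events. If $\sigma$ is not required at $f$, then neither $f$ nor any $f(q)$ enables $\sigma$.

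If $f(q)$ is marked, then so are $q$ and $f$. If $q$ and $f$ are marked, then $y$ is marked by (E1), and so is $f(q)\cong q\|y$. Hence the pairs $(q\|f,\,f(q))$ form a bisimulation. ∎

**Theorem 1.** *Given any specification $R$, the supervisor $R^\star$ serves a plant $G$ if and only if $G$ is neutrally controllable.*

*Proof.* Necessity follows from Proposition 4. For sufficiency, let $S$ be a neutral supervisor that serves $G$. For a string $s$, let $X_s$, $Y_s$ and $Q_s$ be the sets of states reached by $s$ in $G$, $S$ and $R$.

Since $S$ is neutral, (E2) and induction on $s$ show that each $y\in Y_s$ realizes an effect $k_y$ on $Q_s$. The string $s$ will be clear from the context. Since $S$ serves $G$, for $x\in X_s$ and $y\in Y_s$ there is a unique state $\langle x,y\rangle\in Q_s$ bisimilar to $x\|y$. For $x\in X_s$ and $y_1,y_2\in Y_s$ we have
$$k_{y_1}\langle x,y_2\rangle=k_{y_2}\langle x,y_1\rangle,\tag{1}$$
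because both sides are bisimilar to $x\|y_1\|y_2$.

Consider the relation
$$\phi=\{(x\|f,\ f\langle x,y\rangle)\mid s\in\Sigma^*,\ x\in X_s,\ y\in Y_s,\ f\in W\text{ absorbs }k_y\}.$$
It relates the initial states of $G\|R^\star$ and $R$. We show that it is a bisimulation. Take a pair as displayed and put $p=f\langle x,y\rangle$. By Proposition 4,
$$p\cong x\|y\|f.\tag{2}$$
Since $k_yf=f$, we have $f(q)\|y\cong f(q)$ for all $q\in Q_s$. Therefore $y$ enables every event required at $f$, and $y$ is marked if $f$ is. By (2), $p$ is marked iff $x\|f$ is marked. By (E2) and $(*)$, we also have:

> $(**)$ every $\sigma$-successor $h$ of $f$ absorbs $k_{y'}$ for some $y'\in\beta(y,\sigma)$.

Let $x'\|h$ be a $\sigma$-successor of $x\|f$, and choose $y'$ by $(**)$. Then $(x'\|h,\ h\langle x',y'\rangle)\in\phi$. Moreover $\langle x',y'\rangle\in\delta(\langle x,y\rangle,\sigma)$ and $f\rightsquigarrow_\sigma h$, so $h\langle x',y'\rangle\in\delta(p,\sigma)$.

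Conversely, let $p'\in\delta(p,\sigma)$. By (2) and Proposition 4, there are $\sigma$-successors $x'$, $y''$ and $h$ of $x$, $y$ and $f$ with $p'=h\langle x',y''\rangle$. The effect $h$ need not absorb $k_{y''}$. Choose $y'$ for $h$ by $(**)$, and put $h'=hk_{y''}$.

By (E2) and (E3), $f=fk_y\rightsquigarrow_\sigma h'$. Also, $h'$ absorbs every effect that $h$ absorbs. Hence $h'$ is a $\sigma$-successor of $f$, and it absorbs $k_{y'}$. By (1),
$$h'\langle x',y'\rangle=hk_{y''}\langle x',y'\rangle=hk_{y'}\langle x',y''\rangle=h\langle x',y''\rangle=p'.$$
Thus $(x'\|h',\,p')\in\phi$. ∎

**Corollary 1.** *If $S$ serves at least one neutrally controllable plant, then $R^\star$ serves every plant that $S$ serves. Moreover, the following are equivalent:*

1. *a universal supervisor exists;*
2. *every two feasible plants are served by a common supervisor;*
3. *$R^\star$ is universal.*

*Proof.* Such an $S$ is neutral by Proposition 2, so Theorem 1 applies to every plant it serves. Clearly (3) implies (1), and (1) implies (2). Under (2), every feasible plant shares a supervisor with the plant $R$. It is therefore neutrally controllable, and (3) follows. ∎

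**Remark 1.** Condition $(*)$ cannot be omitted. Let all events be controllable and all states marked. Let $R$ move on $a$ to three states that enable only $b$, only $c$, and nothing, with $b$ and $c$ leading to the third state. Without $(*)$, the identity map on these three states would be an $a$-successor of the initial state of $R^\star$. It enables both $b$ and $c$, so the supervisor would fail on the plant $\mathbf 1$. Yet $R$ itself is a neutral supervisor that serves $\mathbf 1$.

We close the section by showing that neutrality costs nothing up to simulation. The construction is a nondeterministic version of the synchronous state merger operator of Sun, Lin and Chen (2012).

**Proposition 5.** *For every plant $G$ and supervisor $S$, there is a specification $R'$ with $R'\prec G\|S\prec R'$ for which $G$ is neutrally controllable.*

*Proof.* Let $S'$ have the nonempty subsets of $Y$ as states, with initial state $\{y_0\}$. A set $B$ is marked iff $B\subseteq Y_m$. Its $\sigma$-successors are the sets $B'\subseteq\beta(B,\sigma)$ that meet $\beta(y,\sigma)$ for every $y\in B$. Then $S'$ is a supervisor. The pairs $(y,\{y\})$ show that $S\prec S'$, and the pairs $(B,y)$ with $y\in B$ show that $S'\prec S$.

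The pairs $(B_1\|B_2,\,B_1\cup B_2)$ form a bisimulation. Indeed, the union of $\sigma$-successors of $B_1$ and $B_2$ is a $\sigma$-successor of $B_1\cup B_2$. Conversely, each $\sigma$-successor $B'$ of $B_1\cup B_2$ is the union of the successors $B'\cap\beta(B_i,\sigma)$, $i=1,2$. Hence $S'\|S'\cong S'$, and by Proposition 2 we can take $R'=G\|S'$. ∎

In particular, suppose that $S$ is maximally permissive in the sense of similarity control (Takai, 2021): $G\|S\prec R$, and $G\|S$ simulates every supervised system $G\|T\prec R$. Then $R'$ is a supremal enforceable sub-specification of $R$, and its own canonical supervisor enforces it.

## 4. A Test Algorithm for Neutral Controllability and Its Optimality

This section solves Problem 2. Steps 1 and 2 below are a fixed point computation of the kind used by Takai (2019) and Wang et al. (2026), applied to the plant $R$.

**Algorithm 1.** Given $R$ and $G$:

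*Step 1:* List all maps $f:A\to A$, $A\subseteq Q$, such that either no $f(q)$ is marked, or $f(q)\in Q_m\Leftrightarrow q\in Q_m$ for all $q\in A$.

*Step 2:* Delete $f$ if, for some $\sigma$ required at $f$, the listed maps $g$ with $f\rightsquigarrow_\sigma g$ do not form a $\sigma$-cover of $f$. Repeat until nothing changes.

*Step 3:* Build $R^\star$ on the remaining maps. To test $(*)$, check for each $k$ absorbed by $f$ that the remaining maps $g$ with $k\rightsquigarrow_\sigma g$ and $gh\ne h$ do not form a $\sigma$-cover of $k$.

*Step 4:* Accept iff $G\|R^\star\cong R$.

**Theorem 2.** *Algorithm 1 computes $R^\star$ and decides neutral controllability in time $2^{O(n\log n)}\,|G|\log|G|$, where $|G|$ is the total number of states, transitions and events of $G$.*

*Proof.* An effect is listed in Step 1, since a supervisor realizing it is either unmarked or marked. By (E1) and (E2), no effect is ever deleted.

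Conversely, mark the remaining maps as in Definition 6, and give them the transitions $f\rightsquigarrow_\sigma g$ for all $\sigma$ required at $f$. This automaton is a supervisor, and the pairs $(q\|f,\,f(q))$ form a bisimulation. So the remaining maps are exactly $W$.

The test in Step 3 is equivalent to $(*)$, because a $\sigma$-cover of $k$ remains one when further maps $g$ with $k\rightsquigarrow_\sigma g$ are added. Correctness now follows from Theorem 1.

There are at most $(n+1)^n$ maps, so Steps 1–3 take time $2^{O(n\log n)}|\Sigma|$. The automaton $G\|R^\star$ has size $2^{O(n\log n)}|G|$. Bisimilarity of automata of total size $M$ is decidable in time $O(M\log M)$ (Paige and Tarjan, 1987). ∎

Both lower bounds use one construction. It lets a supervisor assign a visible bit to each plant state independently, in such a way that a second copy of the supervisor turns every bit into 1.

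Let $H$ and $K$ be automata over an event set $\Gamma$ with all states marked. Let $H$ have states $1,\dots,N$, where $N\ge2$, and transition function $\eta$. Let $K$ have state set $Z$ and transition function $\kappa$, and let $\chi:Z\to\{0,1\}$.

**Definition 7.** A *matching family* is a set $V$ of partial maps from $\{1,\dots,N\}$ to $Z$ with two properties.

1. It contains the *initial map*, which sends the initial state of $H$ to that of $K$ and is undefined elsewhere.
2. For all $\varphi\in V$ and $\sigma\in\Gamma$, there is a nonempty set $V(\varphi,\sigma)\subseteq V$ of maps with domain $\eta(\operatorname{dom}\varphi,\sigma)$ such that
$$\bigcup_{\psi\in V(\varphi,\sigma)}\psi(\eta(i,\sigma))=\kappa(\varphi(i),\sigma)\quad\text{for all }i\in\operatorname{dom}\varphi .$$

Fix $a\in\Gamma$, take a new event $b$, and put $\Sigma=\Gamma\cup\{b\}$. Identify a regular language $L\subseteq\Sigma^*$ with the minimal deterministic automaton that marks $L$ and enables every event at every state. Then $L\|L'\cong L\cap L'$, and different languages are not bisimilar.

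Put $J=\Sigma^*\setminus a^*$. For $1\le i\le N$ and $B\subseteq\{1,\dots,N\}$, define the following sets of languages:
$$\begin{aligned}
\mathcal X_i&=\{\Sigma^*,\ a^*,\ \Sigma^*\setminus\{a^i\}\},\\
\mathcal Y_B&=\{J\cup\{a^j\}\mid 1\le j\le N\}\cup\{\{a^j\}\mid j\in B\},\\
\mathcal Z_0&=\{J\}\cup\{J\cup\{a^j\},\ \{a^j\}\mid1\le j\le N\},\qquad \mathcal Z_1=\mathcal Z_0\cup\{\emptyset\}.
\end{aligned}$$
Write $\wedge$ for the set of pairwise intersections. Direct computation gives
$$\mathcal X_i\wedge\mathcal Y_B=\begin{cases}\mathcal Z_1&\text{if }i\in B,\\ \mathcal Z_0&\text{if }i\notin B,\end{cases}\qquad\quad \mathcal Z_0\wedge\mathcal Y_B=\mathcal Z_1\wedge\mathcal Y_B=\mathcal Z_1.\tag{3}$$

We form three automata by adding $b$-transitions:

- $P_0$ is $H$, with $b$-successors $\mathcal X_i$ at state $i$;
- $P_1$ is $K$, with $b$-successors $\mathcal Z_{\chi(z)}$ at state $z$;
- $P_2$ is $H$, with $b$-successors $\mathcal Z_1$ at every state.

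The plant $G$ has a new marked initial state whose only transition is an $a$-transition to $P_0$. The specification $R$ has a new marked initial state whose only transitions are $a$-transitions to $P_0$, $P_1$ and $P_2$. The languages above have at most $3N+7$ distinct left quotients in total. Hence $G$ and $R$ each need at most $5N+|Z|+8$ states.

**Proposition 6.** *For every choice of $\Sigma_{uc}$:*

1. *if a matching family exists, then $G$ is neutrally controllable;*
2. *every supervisor that serves $G$ has a state $y$ with $P_0\|y\cong P_1$.*

*Proof.* For (2), match the $a$-transition of $R$ to $P_1$.

For (1), let $T$ have the members of $V$ as marked states, together with the language states, and let it start at the initial map. For $\sigma\in\Gamma$, the $\sigma$-successors of $\varphi$ are $V(\varphi,\sigma)$. Its $b$-successors are $\mathcal Y_B$, where $B=\{i\in\operatorname{dom}\varphi\mid\chi(\varphi(i))=1\}$. Every state of $T$ enables every event.

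By Definition 7 and (3), the pairs $(i\|\varphi,\,\varphi(i))$ together with all bisimilar pairs form a bisimulation. So $P_0\|T\cong P_1$. Since $T$ disables nothing and the members of $V$ are marked, (3) also gives $P_0\|T\|T\cong P_2$ and $P_2\|T\cong P_2$.

Let $S$ have a marked initial state with $a$-successors $\mathbf 1$, $T$ and $T\|T$, and with all other events leading to $\mathbf 1$. In both $G\|S$ and $R\|S$, the $a$-successors of the initial state are $P_0$, $P_1$ and $P_2$ up to $\cong$. Thus $S$ is neutral and serves $G$. ∎

**Theorem 3.** *For every power of two $m\ge2$, there are a specification and a neutrally controllable plant, each with three events and at most $12m+14$ states, such that every supervisor serving the plant has at least $m^m$ states. Hence $2^{\Omega(n\log n)}$ states are necessary in the worst case, even when the plant is known.*

*Proof.* Let $m=2^\ell$ and $\Gamma=\{a,c\}$. The automaton $H$ has states $p_0,\dots,p_m,x_1,\dots,x_m$ and starts at $p_0$. For $1\le i\le m$, its transitions are
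$$\eta(p_{i-1},a)=\{p_i,x_i\},\qquad\eta(x_i,a)=\eta(x_i,c)=\{x_i\}.$$
The automaton $K$ has states $r_0,\dots,r_m$ and $z_u$ for $u\in\{0,1\}^\ell$, and starts at $r_0$. Its transitions are
$$\kappa(r_{i-1},a)=\{r_i\}\cup\{z_u\mid u\in\{0,1\}^\ell\},\qquad\kappa(z_u,a)=\{z_u\},\qquad\kappa(z_u,c)=\{z_{\rho(u)}\},$$
where $\rho$ is the cyclic shift. Let $\chi(z_u)$ be the first bit of $u$, and let $\chi(r_i)=0$.

For $0\le i\le m$, take all maps that send $x_1,\dots,x_i$ to states $z_u$, possibly send $p_i$ to $r_i$, and are undefined elsewhere. These maps form a matching family, so $G$ is neutrally controllable.

Let $S$ serve $G$. We claim that for all $i\le m$ and all $u_1,\dots,u_i$, some state $y$ of $S$ satisfies
$$p_i\|y\cong r_i\quad\text{and}\quad x_j\|y\cong z_{u_j}\quad(1\le j\le i),$$
where the states are taken in $P_0$ and $P_1$. For $i=0$ this is Proposition 6(2).

Given such a $y$ with $i<m$, match the $a$-transition from $r_i$ to $z_{u_{i+1}}$. Since $p_{i+1}$ does not enable $c$, the matching state is $x_{i+1}\|y'$ for some $a$-successor $y'$ of $y$. For the same reason, the $a$-successor $p_{i+1}\|y'$ must be bisimilar to $r_{i+1}$. For $j\le i$, the state $x_j\|y'$ is bisimilar to $z_{u_j}$, which is the only $a$-successor of $z_{u_j}$. This proves the claim.

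The states $z_u$ of $P_1$ are pairwise not bisimilar, because the successors under $c^jb$ reveal bit $j+1$ of $u$. So the $m^m$ sequences $u_1,\dots,u_m$ give distinct states of $S$. ∎

**Theorem 4.** *Deciding neutral controllability, with $G$, $R$ and $\Sigma_{uc}$ as input, is EXPTIME-complete.*

*Proof.* Membership follows from Theorem 2. For hardness we use the following game. There are Boolean variables $v_1,\dots,v_m$, $m\ge3$, each with an initial value and each owned by the controller or the environment. There are also sets $F_1,\dots,F_m$ of *terms*, that is, conjunctions of literals. Steps $1,\dots,m$ are repeated cyclically. At step $i$ the controller loses if a term of $F_i$ is true. Otherwise the owner of $v_i$ assigns it a value. The controller wins if it never loses.

*The game is EXPTIME-hard.* Alternating polynomial space equals EXPTIME (Chandra, Kozen and Stockmeyer, 1981). Fix an alternating polynomial space machine with binary branching whose computations all halt, and regard a halting configuration as its own successor.

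The variables are, in order, one choice bit for each player and two blocks $B'$ and $B$ owned by the controller. Both blocks initially encode the initial configuration. At the first step of $B$, the controller loses if $B$ is rejecting or $B'$ is not the selected successor of $B$. The environment's bit selects at universal configurations, and the controller's bit selects otherwise. At step 1, the controller loses if $B\ne B'$. Each violation is witnessed by boundedly many variables, so polynomially many terms suffice. The controller wins iff the machine accepts.

*The automata.* Add a variable $v_0$ that is always true, and add the literal $v_0$ to every term. For a literal $\lambda$, let $|\lambda|$ be the index of its variable. Let $i^+$ be the step after $i$. For $i\ge1$, the *moves* of $v_i$ are the single set $\{v_i,\neg v_i\}$ if the controller owns $v_i$, and the two sets $\{v_i\}$ and $\{\neg v_i\}$ otherwise.

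The set $\Gamma$ consists of $a$, all moves, and all terms, where terms of different $F_i$ count as distinct. The automaton $H$ has states $p_0,\dots,p_m$, and $x_\lambda,x'_\lambda$ for every literal $\lambda$. The automaton $K$ has states $r_0,\dots,r_m$, and $z_{j,\varepsilon},z_\varepsilon$ for $0\le j\le m$ and $\varepsilon\in\{0,1\}$. The initial states are $p_0$ and $r_0$, and the transitions are as follows.

| Event | Transitions of $H$ | Transitions of $K$ |
|---|---|---|
| $a$ | $p_0\to p_1$; $p_0\to x_\lambda$ for $\lambda$ initially true | $r_0\to r_1$; $r_0\to z_{j,1}$ for all $j$ |
| move $\mu$ of $v_i$ | $p_i\to p_{i^+}$; $p_i\to x_\lambda$ for $\lambda\in\mu$; $x_\lambda\to x_\lambda$ for $\lvert\lambda\rvert\ne i$ | $r_i\to r_{i^+}$; $r_i\to z_{i,1}$; $r_i\to z_{i,0}$ if the controller owns $v_i$; $z_{j,\varepsilon}\to z_{j,\varepsilon}$ for $j\ne i$ |
| term $t\in F_i$ | $p_i\to x'_\lambda$ for $\lambda\in t$; $x_\lambda\to x'_\lambda$ for all $\lambda$ | $r_i\to z_0$; $r_i\to z_1$; $z_{j,\varepsilon}\to z_\varepsilon$ for all $j,\varepsilon$ |

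Let $\chi$ take the value 1 only at $z_1$, and let all events be uncontrollable. We show that $G$ is neutrally controllable iff the controller wins.

*Suppose that the controller wins.* Call a map *passive* if it only sends some states $x_\lambda$ to states $z_{|\lambda|,\varepsilon}$, or only sends some states $x'_\lambda$ into $\{z_0,z_1\}$. Call a map *active* if there are a step $i$ and a valuation $\nu$, winning for the controller, such that the map consists of $p_i\mapsto r_i$ and of $x_\lambda\mapsto z_{|\lambda|,\nu(\lambda)}$ for a set of literals that includes all true ones.

These maps and the initial map form a matching family, in which each $V(\varphi,\sigma)$ has one element:

- Under $a$, the initial map passes to an active map.
- Under a move of $v_i$, an active map for step $i$ passes to one for step $i^+$. The new value of $v_i$ is given by the move if the environment owns $v_i$, and by a winning strategy otherwise.
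- Under $t\in F_i$, an active map for step $i$ passes to the passive map $x'_\lambda\mapsto z_{\nu(\lambda)}$ on the required domain. Both successors of $r_i$ are obtained, because $t$ contains $v_0$ and a false literal.
- In every other case, no state $p_i$ in the domain enables the event. The other transitions are deterministic and injective, and they yield a passive map, possibly the empty one.

By Proposition 6(1), $G$ is neutrally controllable.

*Suppose that some $S$ serves $G$.* Since all events are uncontrollable, $x\|y$ enables the same events as $x$. The enabled moves distinguish the states $r_i$ from the states $z_{j,\varepsilon}$, and they determine $j$. At step $i$, the controller keeps a state $y$ of $S$ with
$$p_i\|y\cong r_i\quad\text{and}\quad x_\lambda\|y\cong z_{|\lambda|,1}\text{ for every true literal }\lambda .$$
Initially, any $a$-successor of the state in Proposition 6(2) has this property.

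No term $t\in F_i$ is true. Otherwise every $t$-successor of $p_i\|y$ would be a $t$-successor of some $x_\lambda\|y\cong z_{|\lambda|,1}$. It would then be bisimilar to $z_1$, and the transition from $r_i$ to $z_0$ would be unmatched.

Let $\mu$ be the move that records the environment's choice, or the unique move of $v_i$ if the controller owns it. The $\mu$-transition from $r_i$ to $z_{i,1}$ is matched by some $x_\lambda\|y'$ with $\lambda\in\mu$. If the controller owns $v_i$, it makes $\lambda$ true. Otherwise $\lambda$ is the literal that the environment made true. In both cases the enabled moves force $p_{i^+}\|y'\cong r_{i^+}$, and the self-loops preserve the conditions on the other variables. So $y'$ has the required property at step $i^+$, and the controller wins. ∎

## 5. Specifications with a Universal Supervisor

We turn to Problem 3. It is enough to try $R_{uc}$ on one plant, namely the specification.

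**Theorem 5.** *Given any specification $R$, the supervisor $R_{uc}$ is universal if and only if $R\|R_{uc}\cong R$. This condition is decidable in polynomial time. When it holds, the feasibility of a plant is decidable in polynomial time.*

*Proof.* The condition is necessary because the plant $R$ is feasible. For sufficiency, let $S$ serve $G$.

A state $x\|y$ fails to enable an uncontrollable event exactly when $x$ does. Each state $D\|y$ is unmarked, enables exactly $\Sigma_{uc}$, and leads only to states of the same form. So $D\|y\cong D$, and $(G\|S)_{uc}\cong G_{uc}\|S$. Since augmentation preserves bisimilarity,
$$R_{uc}\cong G_{uc}\|S .$$
The hypothesis now reads $R\|G_{uc}\|S\cong R$, and Proposition 1 gives $R\|G_{uc}\cong R$. Therefore
$$G\|R_{uc}\cong G\|S\|G_{uc}\cong R\|G_{uc}\cong R .$$

Under the hypothesis, $G$ is thus feasible iff $G\|R_{uc}\cong R$. Both tests are bisimilarity checks on automata of polynomial size. ∎

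**Remark 2.** If $R$ is deterministic, only states $q\|q$ are reachable in $R\|R_{uc}$, so the condition holds. This recovers the supervisor of Sun, Lin and Chen (2012).

Call $R$ *uniform* if any two states reached by the same string enable the same uncontrollable events. This is state controllability (Zhou, Kumar and Jiang, 2006) of $R$ with respect to its determinization $det(R)$. Every specification is uniform when $\Sigma_{uc}=\emptyset$.

**Corollary 2.** *A uniform specification $R$ has a universal supervisor if and only if $R\|R\cong R$. In that case $R_{uc}$ is universal.*

*Proof.* By uniformity, the state $D$ is never entered in $det(R)\|R_{uc}$ or in $R\|R_{uc}$. Hence $R_{uc}$ serves $det(R)$, and $R\|R_{uc}\cong R\|R$.

If a universal supervisor exists, then $det(R)$ is neutrally controllable. By Proposition 2, $R_{uc}$ is neutral, so $R\|R\cong R$. The converse follows from Theorem 5. ∎

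For Problem 4 we consider specifications of repeated tasks. Call $R$ *recurrent* if $\delta(q_0,s)=\{q_0\}$ for some nonempty string $s$.

**Theorem 6.** *For a recurrent specification $R$, exactly one of the following holds.*

1. *$R^\star$ is universal.*
2. *There are feasible plants $G_0,G_1,\dots$, where $G_j$ has $O(j+1)$ states, such that no supervisor serves two of them and every supervisor serving $G_j$ has more than $j$ states.*

*If $R$ is also uniform, the first case holds if and only if $R\|R\cong R$.*

*Proof.* The two cases exclude each other. Suppose that (1) fails. By Theorem 1, some feasible plant $G_0$ is not neutrally controllable. Let $S$ serve $G_0$, and choose $d$ with $R\|S\not\cong_dR$. Replacing $s$ by a power of itself, assume that $|s|>d$.

For an automaton $P$, let $s\cdot P$ behave as $R$, except that it continues as $P$ if the execution begins with $s$. Formally, add to disjoint copies of $R$ and $P$ the states $(q,u)$, where $u$ is a proper prefix of $s$ and $q\in\delta(q_0,u)$. The state $(q,u)$ is marked iff $q$ is, and $(q_0,\epsilon)$ is initial. For each $q'\in\delta(q,\sigma)$, there is a $\sigma$-transition from $(q,u)$ to:

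- $(q',u\sigma)$, if $u\sigma$ is a proper prefix of $s$;
- the initial state of $P$, if $u\sigma=s$;
- the state $q'$ of $R$, otherwise.

Then $s\cdot R\cong R$ by recurrence. Also $s\cdot P\cong_dR$ for every $P$, because $|s|>d$.

Suppose that $T$ serves $P$. Then $s\cdot P$ is served by the supervisor that behaves as $\mathbf 1$, except that it continues as $T$ if the execution begins with $s$. Conversely, suppose that $T$ serves $s\cdot P$. Then $s$ reaches some state of $T$, and every such state serves $P$, because $\delta(q_0,s)=\{q_0\}$.

Put $G_{j+1}=s\cdot G_j$. These plants are feasible and have $O(j+1)$ states. Suppose that one supervisor serves $G_i$ and $G_j$, where $i<j$. A state $y$ reached in it by $s^i$ then serves both $G_0$ and $G_{j-i}$. By Proposition 2,
$$R\|S\cong R\|y\cong_dG_{j-i}\|y\cong R,$$
which contradicts the choice of $d$.

A supervisor that serves $G_j$ has, for each $i\le j$, a state that serves $G_i$. By the previous paragraph these $j+1$ states are distinct. This proves (2). The last assertion follows from Corollaries 1 and 2. ∎

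**Example 1.** Both specifications of Section 2.2 are uniform and recurrent. In $R_1$ we have $q_2\|q_3\cong q_3$ and $R_1\|R_1\cong R_1$. So the six-state supervisor $(R_1)_{uc}$ serves every feasible robot.

In $R_2\|R_2$, the reachable state $q_2\|q_3$ is a deadlock, while $R_2$ has no deadlock. So $R_2\|R_2\not\cong R_2$. By Theorem 6, there is a sequence of feasible plants whose supervisors must grow at least linearly with the plant.

## 6. Conclusion

Every finite nondeterministic specification determines one finite supervisor that serves all neutrally controllable plants. The worst-case number of states needed for this is $2^{\Theta(n\log n)}$. Recognizing these plants is EXPTIME-complete, and almost linear in the plant for a fixed specification. The supervisor $R_{uc}$ serves all feasible plants exactly when $R\|R_{uc}\cong R$. For recurrent specifications, the absence of a universal supervisor forces supervisors of unbounded size.

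One question is left open. Corollary 1 shows that $R^\star$ is universal whenever any supervisor is, and Corollary 2 decides this for uniform specifications. We do not give a decision procedure for specifications that are not uniform.
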